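# A Short Analysis of Affine Scaling on Powell's Semi-Infinite Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

Powell's semi-infinite linear program minimizes a linear function over the unit disk, described by all of its tangent half-planes. Vanderbei proved that the continuous affine-scaling trajectories of this problem converge to the optimum, whereas for every step fraction $0<\gamma<1$ some discrete trajectories converge to nonoptimal boundary points. We give a short proof of both statements. It rests on a reflection symmetry and does not require computing the step direction. A separate argument, using one classical integral, shows that the discrete algorithm misses the optimum from every interior starting point off the diameter through the optimal point.

*Key words:* affine scaling, semi-infinite programming, interior point methods, Legendre transform coordinates.

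## 1 Introduction

An interior-point method that works for every finite number of constraints may fail for a continuum of them. Ferris and Philpott [4] carried affine scaling over to semi-infinite programs, and Todd [8] examined which interior-point methods admit such an extension. Powell [7] found a semi-infinite program in two variables on which Karmarkar's algorithm misses the optimum.

Vanderbei [9] analyzed affine scaling on Powell's example. He showed that the continuous trajectories reach the optimum, but that no fixed step fraction makes all the discrete trajectories do so. Failures in semidefinite programming were later exhibited by Muramatsu [5] and by Muramatsu and Vanderbei [6].

The proof in [9] computes the step direction in closed form by a half-angle substitution and partial fractions. It then solves an auxiliary problem with a purely tangential direction field, estimates the true differential equations in polar coordinates, and compares the angles turned by the two discrete iterations. In this paper, we prove the same result (Theorems 2 and 3) without any of these steps.

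Two ideas are borrowed. For the continuous trajectories we use the Legendre transform coordinates of Bayer and Lagarias [3], in which affine-scaling trajectories are straight lines; related general convergence theories are in [1] and [2]. For the discrete trajectories we keep Vanderbei's geometric decay of $1-\|x\|^2$, together with his remark that only two sign properties of the direction matter. The simplification is that one symmetry makes both arguments work without a formula for the direction, and that the length of a step is easier to bound than its angle. We also determine exactly which starting points fail (Theorem 4), a result that we have not found in the literature.

Write $a=a(\theta)=(\cos\theta,\sin\theta)^T$ and $e=(0,1)^T$. The problem is

$$
\begin{array}{rl}\text{Minimize} & x_2\\ \text{subject to} & a(\theta)^Tx\le 1,\quad 0\le\theta\le2\pi.\end{array}\tag{1.1}
$$

Its feasible set is the closure of the open unit disk $D$, and its solution is $x^*=-e$. At $x\in D$, the affine-scaling direction is

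$$
\Delta x=-H(x)^{-1}e,\qquad H(x)=\int_0^{2\pi}\frac{aa^T}{(1-a^Tx)^2}\,d\theta. \tag{1.2}
$$

The matrix $H(x)$ is symmetric, positive definite and smooth in $x$.

A *continuous trajectory* is a maximal solution in $D$ of $\dot x=\Delta x$, $t\ge 0$. For the *discrete trajectories*, fix $0<\gamma<1$ and let $d$ be the positive multiple of $\Delta x$ that reaches the boundary. One step takes $x$ to

$$
x^+=x+\gamma d,\qquad\text{where } \|x+d\|=1. \tag{1.3}
$$

The iterates $x^{(0)},x^{(1)},\dots$ remain in $D$.

Section 2 records the symmetry, and Section 3 deduces Vanderbei's result from it. Section 4 contains the extension and is not needed for that proof.

## 2 Symmetry of the Step Direction

The gradient of the logarithmic barrier for (1.1) is

$$
g(x)=\int_0^{2\pi}\frac{a}{1-a^Tx}\,d\theta .
$$

Differentiating under the integral sign shows that its Jacobian matrix is $H(x)$.

**Proposition 1** *Let $x\in D$ and $r=\|x\|$.*

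1. *$g(x)=m(r)\,x$, where $m$ is positive and continuous on $[0,1)$ and $m(r)\to\infty$ as $r\to1$.*
2. *$\Delta x_2<0$. If $x_2\le0$, then also $x^T\Delta x\ge0$.*

**Proof.** Choose an orthonormal basis $u,v$ with $x=ru$, and measure $\theta$ from $u$. Then $a=u\cos\theta+v\sin\theta$ and $a^Tx=r\cos\theta$. The $v$-components of $g(x)$ and $H(x)u$ are integrals of odd periodic functions of $\theta$, so they vanish.

Hence, subtracting $\int_0^{2\pi}\cos\theta\,d\theta=0$,

$$
g(x)=u\int_0^{2\pi}\frac{\cos\theta}{1-r\cos\theta}\,d\theta=m(r)\,x,\qquad m(r)=\int_0^{2\pi}\frac{\cos^2\theta}{1-r\cos\theta}\,d\theta .
$$

The function $m$ is positive and continuous. It tends to infinity by Fatou's lemma, since the integrand for $r=1$ is not integrable at $\theta=0$. This proves part 1.

Likewise $H(x)u=\lambda u$, and $\lambda>0$ because $H(x)$ is positive definite. Part 2 now follows from

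$$
\Delta x_2=-e^TH(x)^{-1}e<0,\qquad x^T\Delta x=-e^TH(x)^{-1}x=-x_2/\lambda. \qquad\square
$$

## 3 Affine-Scaling Trajectories

### 3.1 Continuous Trajectories

**Theorem 2** *For every $x(0)\in D$, the continuous trajectory exists for all $t\ge0$ and converges to $x^*$.*

**Proof.** By the chain rule, $\frac{d}{dt}g(x(t))=H(x)\Delta x=-e$. Therefore

$$
m(\|x(t)\|)\,x(t)=g(x(0))-te. \tag{3.1}
$$

On a bounded time interval the right side is bounded, so by part 1 of Proposition 1 the trajectory stays in a compact subset of $D$. Thus it exists for all $t\ge0$.

As $t\to\infty$, the length of the right side tends to infinity, which forces $\|x(t)\|\to1$. Its direction, which is the direction of $x(t)$, tends to $-e$. Hence $x(t)\to-e=x^*$. $\square$

### 3.2 Discrete Trajectories

Put $\sigma(x)=\sqrt{1-\|x\|^2}$. We write $\sigma$, $\sigma_+$ and $\sigma_k$ for its values at $x$, $x^+$ and $x^{(k)}$.

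**Theorem 3** *Let $0<\gamma<1$, and let $x^{(0)}\in D$ satisfy $x^{(0)}_2\le0$. Then the discrete trajectory converges to a boundary point $x^{(\infty)}$, and*

$$
\|x^{(\infty)}-x^{(0)}\|<2\sigma_0/\gamma. \tag{3.2}
$$

*In particular, the limit is nonoptimal whenever $\|x^{(0)}-x^*\|\ge2\sigma_0/\gamma$. One such starting point is $\big(\sqrt{1-\gamma^2/4},\,0\big)$.*

**Proof.** By part 2 of Proposition 1, every iterate $x$ has $x_2\le0$ and $x^Td\ge0$. Expanding $\|x+d\|^2=1$ gives

$$
\sigma^2=2x^Td+\|d\|^2. \tag{3.3}
$$

Hence $\|d\|\le\sigma$ and, since $\gamma\ge\gamma^2$,

$$
\sigma_+^2=\sigma^2-2\gamma x^Td-\gamma^2\|d\|^2\le(1-\gamma^2)\sigma^2 .
$$

With $q=\sqrt{1-\gamma^2}$ we obtain $\sigma_k\le q^k\sigma_0\to0$ and

$$
\sum_{k\ge0}\|x^{(k+1)}-x^{(k)}\|\le\frac{\gamma\sigma_0}{1-q}=\frac{(1+q)\sigma_0}{\gamma}<\frac{2\sigma_0}{\gamma}. \tag{3.4}
$$

So the iterates converge to a boundary point satisfying (3.2). The stated starting point has $2\sigma_0/\gamma=1$ and lies at distance greater than $1$ from $x^*$. $\square$

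This completes the proof of Vanderbei's result.

**Remarks:** (1) Theorem 4 of [9] is phrased for a rescaled field $\rho(\|x\|)\Delta x$, with $\rho$ positive and continuous on $(0,1)$, and excludes starting points on the nonnegative $x_2$ axis. By (3.1), all other trajectories avoid the origin, so the rescaling changes only the speed at which they are traversed. The rescaled field also extends to the unit circle, as $(x_1x_2,-x_1^2)$. There $\dot x_2=-(1-x_2^2)$, so boundary starting points other than $e$ lead to $x^*$ as well.

(2) The quantitative estimate in the proof of Theorem 5 of [9] also follows. Since $x^Td\ge0$, the norm increases along the polygonal path through the iterates. If $r_0=\|x^{(0)}\|>0$, the polar angle therefore changes by at most the length of the path divided by $r_0$. By (3.4), this is at most

$$
\frac{\gamma}{1-\sqrt{1-\gamma^2}}\,\frac{\sqrt{1-r_0^2}}{r_0}.
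$$

## 4 Trajectories from an Arbitrary Starting Point

Theorem 3 establishes failure for starting points close to the boundary. In fact, closeness to the boundary is unnecessary. The reason is that the first coordinate of $g$, which is constant along continuous trajectories, grows geometrically in absolute value along discrete ones unless it is zero.

**Theorem 4** *Let $0<\gamma<1$ and $x^{(0)}\in D$. The discrete trajectory converges to a boundary point, and this point is $x^*$ if and only if $x^{(0)}_1=0$.*

**Proof.** The classical formula $\int_0^{2\pi}(1-r\cos\theta)^{-1}d\theta=2\pi/\sqrt{1-r^2}$ gives $r^2m(r)=x^Tg(x)=2\pi(1/\sigma-1)$. Since $r^2=1-\sigma^2$,

$$
g(x)=\frac{2\pi x}{\phi(x)},\qquad \phi=\sigma+\sigma^2 .
$$

The vector $H(x)d$ is a multiple of $e$, so the derivative of $x_1/\phi$ in the direction $d$ is zero. That is, $d_1=x_1\nabla\phi^Td/\phi$. Using $\nabla\sigma=-x/\sigma$, we get

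$$
x_1^+=\frac{x_1}{\phi(x)}\left[\Big(\sigma-\frac{\gamma x^Td}{\sigma}\Big)+\big(\sigma^2-2\gamma x^Td\big)\right]. \tag{4.1}
$$

If $x_1=0$, then $d_1=0$ and $d_2<0$, so $x+d=x^*$. Each step then multiplies the distance to $x^*$ by $1-\gamma$. Assume from now on that $x_1^{(0)}\ne0$.

We bound the bracket in (4.1) from below. Its second term equals $\sigma_+^2+\gamma^2\|d\|^2$, and so is at least $\sigma_+^2$. For the first term, put $A=(1-\gamma)\sigma^2$ and $B=\sigma^2+\gamma\|d\|^2$. The identity (3.3), which holds throughout $D$, gives

$$
\sigma-\frac{\gamma x^Td}{\sigma}=\frac{A+B}{2\sigma},\qquad \sigma_+=\frac{\sqrt{AB}}{\sigma}.
$$

The ratio of these two quantities is $(z+z^{-1})/2$, where $z=\sqrt{A/B}\le\sqrt{1-\gamma}$. It is therefore at least

$$
\kappa=\frac{2-\gamma}{2\sqrt{1-\gamma}}>1 .
$$

Because $\sigma_+\ge\sigma_+^2$, the bracket is at least

$$
\kappa\sigma_++\sigma_+^2\ge\beta\,\phi(x^+),\qquad \beta=\frac{1+\kappa}{2}>1 .
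$$

Thus $x_1$ keeps its sign, and each step multiplies $|x_1|/\phi$ by at least $\beta$. Consequently,

$$
\sigma_k\le\frac{\sigma_k}{|x_1^{(k)}|}\le\frac{\phi(x^{(k)})}{|x_1^{(k)}|}\longrightarrow0. \tag{4.2}
$$

Since $\|x^{(k)}\|\to1$, $x_2^{(k)}$ decreases and $x_1^{(k)}$ has constant sign, the iterates converge to a boundary point.

Suppose that this point is $x^*$. For all large $k$ we then have $x_2^{(k)}\le0$, and Theorem 3, started at $x^{(k)}$, gives

$$
|x_1^{(k)}|\le\|x^{(k)}-x^*\|<2\sigma_k/\gamma .
$$

This contradicts (4.2). $\square$
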